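# Acyclic Monotone Operators: Characterization, Construction and Genericity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows how to characterize and construct the acyclic part in Asplund's decomposition of a continuous monotone map in finite dimensions, answering questions of Borwein and Wiersma. The main tool is the straight-line loss of online monotone optimization. A map is acyclic exactly when a mass-splitting game charged by this loss can be played at arbitrarily small cost. Least-squares fits to the same loss give finite quadratic programs that converge to an Asplund decomposition. In every dimension $n\ge2$, every continuous monotone map is a uniform limit of smooth acyclic maps, and a generic one is acyclic. The same construction shows that no query algorithm can stop with a guaranteed approximation of the decomposition. Finally, a strongly monotone $C^1$ map has a unique decomposition if and only if its curl is constant.

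## Introduction

Monotone maps describe equilibrium problems that cannot be written as convex minimization. Asplund [1] proved that a single-valued maximal monotone operator on $\mathbb R^n$ splits as $F=\nabla f+S$. Here $f$ is convex and $S$ is *acyclic*: it is monotone, and no nonconstant convex gradient can be removed from it without destroying monotonicity. Lee, Ryu and Yun [6] recently used such splittings to extend Nesterov acceleration to monotone problems. They point out that Asplund's proof rests on Zorn's lemma, and that they know no nontrivial class with an explicit decomposition beyond bilinearly coupled saddle problems.

Borwein and Wiersma [3] constructed a nonlinear acyclic map in the plane and left several questions. We paraphrase three of them.

1. Is there an effective characterization of acyclicity?
2. Can the acyclic part be computed by an iteration in finite dimensions?
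3. When is the decomposition not unique?

The progress we know of has come through examples. Lee, Ryu and Yun decomposed one saddle operator with non-bilinear coupling. Shugart [11] answered another question from [3] by finding two acyclic maps whose sum is not acyclic. Musev and Ribarska [8] also took up a question from [3]. We could not consult their paper, so we claim no priority for individual planar examples.

Our starting point is the loss of Gemp and Mahadevan [5], the integral of a monotone map along a straight line. They show that it obeys the linear bounds of a convex loss, although it is path dependent and need not be convex. The same integral appears in [3] as "Fitzpatrick's last function", where it serves to identify gradients plus skew linear maps. We use the losses between all pairs of points at once, as upper bounds on what a convex part can gain between them.

Theorem 1 answers the first question with an exact criterion in terms of finite certificates, and Theorem 3 answers the second with a convergent algorithm. Theorem 2 shows that acyclic maps, of which few were known, are dense and generic. This limits how far either answer can be improved (Corollary 1 and Theorem 4). Theorem 5 answers the third question for strongly monotone $C^1$ maps. Section 1 gives background, Section 2 treats acyclicity, and Section 3 treats the decomposition. Section 4 decomposes a class of planar maps in closed form.

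# 1 Technical Background

Let $\mathcal X\subset\mathbb R^n$ be open and convex, with reference point $0\in\mathcal X$. Let $\mathcal M$ be the set of continuous maps $F:\mathcal X\to\mathbb R^n$ that are monotone, meaning $\langle F(y)-F(x),y-x\rangle\ge0$ for all $x,y$. Under locally uniform convergence, $\mathcal M$ is completely metrizable. Up to translation, every single-valued maximal monotone operator on $\mathbb R^n$ has this form on its domain. When $\mathcal X=\mathbb R^n$, every member of $\mathcal M$ is maximal.

We write $F'$ for the Jacobian and $E_F=(F'+F'^{\top})/2$ for its symmetric part. A locally Lipschitz map is monotone exactly when $E_F\succeq0$ almost everywhere.

If $F=\partial f+G$ with $f$ convex and $G$ monotone, then $\partial f$ is single-valued on $\mathcal X$, so $f$ is $C^1$ there. Constants can be moved between the summands. We therefore define the set of *convex parts* as

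$$\mathcal C(F)=\{f\in C^1(\mathcal X): f\text{ convex},\ F-\nabla f\text{ monotone},\ f(0)=0,\ \nabla f(0)=0\}.$$

This is a convex set of nonnegative functions. The map $F$ is *acyclic* if $\mathcal C(F)=\{0\}$. We call $f\in\mathcal C(F)$ an *Asplund potential* if $F-\nabla f$ is acyclic.

The straight-line loss and its slack are

$$W_F(x,y)=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt,\qquad D_F(x,y)=W_F(x,y)-\langle F(x),y-x\rangle .$$

For monotone $F$ the integrand is nondecreasing, which gives the bounds of [5, (15)]:

$$\langle F(x),y-x\rangle\le W_F(x,y)\le\langle F(y),y-x\rangle. \tag{1}$$

For any continuous $F$, the slack is continuous, is $o(\|y-x\|)$ as $y\to x$, and satisfies

$$D_F(x,y)+D_F(y,x)=\langle F(y)-F(x),y-x\rangle. \tag{2}$$

Thus $F$ is monotone exactly when $D_F\ge0$. The slack is linear in $F$, and $D_{\nabla f}(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. So for a $C^1$ function with $f(0)=0$ and $\nabla f(0)=0$,

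$$f\in\mathcal C(F)\iff 0\le D_{\nabla f}\le D_F. \tag{3}$$

We need a finite version of (3). Fix a dense sequence of distinct points $x_0=0,x_1,x_2,\dots$ in $\mathcal X$. The Riemann sums

$$D^N(x,y)=\frac1N\sum_{k=1}^N\Big\langle F\big(x+\tfrac kN(y-x)\big)-F(x),\,y-x\Big\rangle$$

lie between $D_F(x,y)$ and $\langle F(y)-F(x),y-x\rangle$, and converge to $D_F(x,y)$. Let $Q_N$ be the polyhedron of tuples $z=(u_i,g_i)_{i=0}^N$, with $u_i\in\mathbb R$ and $g_i\in\mathbb R^n$, such that $u_0=0$, $g_0=0$ and

$$0\le\Delta_{ij}:=u_j-u_i-\langle g_i,x_j-x_i\rangle\le D^N(x_i,x_j)\qquad(0\le i,j\le N). \tag{4}$$

The values and gradients of any convex part give a point of $Q_N$. For $z\in Q_N$, put $f_z(x)=\max_{i\le N}\{u_i+\langle g_i,x-x_i\rangle\}$. Then $f_z(x_i)=u_i$ and $g_i\in\partial f_z(x_i)$.

We use two facts about finite convex functions on $\mathcal X$ [9, Theorems 10.9 and 24.5].

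**(A)** A sequence that is bounded at each point of a dense set has a locally uniformly convergent subsequence.

**(B)** If $f_N\to f$ pointwise, $y_N\to y\in\mathcal X$ and $g_N\in\partial f_N(y_N)$, then the distance from $g_N$ to the compact set $\partial f(y)$ tends to zero.

**Lemma 1.** *If $z_N\in Q_N$ for infinitely many $N$, then a subsequence of $f_{z_N}$ converges locally uniformly to a member of $\mathcal C(F)$.*

*Proof.* For $N\ge j$, (4) gives $0\le f_{z_N}(x_j)\le\langle F(x_j)-F(0),x_j\rangle$. By (A), a subsequence converges to a convex function $f$. By (B), for each $i$ the vectors $g_i$ have a cluster point $\bar g_i\in\partial f(x_i)$. Passing to the limit in (4) and using density gives

$$0\le f(y)-f(x_i)-\langle\bar g_i,y-x_i\rangle\le D_F(x_i,y)\qquad(y\in\mathcal X).$$

Given $x\in\mathcal X$, choose points $x_i$ tending to $x$ along which $\bar g_i$ converges, again by (B). The limit $g$ satisfies

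$$0\le f(y)-f(x)-\langle g,y-x\rangle\le D_F(x,y)=o(\|y-x\|).$$

So $f$ is differentiable with $\nabla f(x)=g$, and it is $C^1$ because it is convex. Also $f(0)=0$ and $\nabla f(0)=\bar g_0=0$. Now apply (3). □

# 2 New Framework

A *position* is a finitely supported probability measure on $\mathcal X$ with mean $0$. In the following game a player must spread out a unit mass, and pays the straight-line loss for doing so.

**Algorithm 1** Splitting Game

> input: a map $F\in\mathcal M$ and a target position $\nu$
> start with unit mass at $0$
> make finitely many moves, each of one of two kinds:
> **split:** send masses $p_j\ge0$ from a point $x$ to points $y_j$ with $\sum_jp_j(y_j-x)=0$, and pay $\sum_jp_jW_F(x,y_j)$
> **merge:** collect masses $p_j\ge0$ from points $y_j$ at their barycenter, and pay nothing
> finish at $\nu$

Only mass that is present may be moved. The linear terms in a split cancel, so its cost equals $\sum_jp_jD_F(x,y_j)\ge0$. Let $V_F(\nu)$ be the infimum of the total cost.

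**Theorem 1.** *For every $F\in\mathcal M$ and every position $\nu$,*

$$V_F(\nu)=\max_{f\in\mathcal C(F)}\int f\,d\nu .$$

*In particular, $F$ is acyclic if and only if every position can be reached at arbitrarily small cost.*

*Proof.* Let $f\in\mathcal C(F)$. A split raises the integral of $f$ by $\sum_jp_jD_{\nabla f}(x,y_j)$, which is at most its cost by (3). A merge does not raise the integral. Hence $\int f\,d\nu\le V_F(\nu)$.

For the converse, choose the dense sequence to contain the support of $\nu$. For large $N$, let $v_N$ be the maximum of $\sum_i\nu(\{x_i\})u_i-u_0$ over $Q_N$. We will show that $V_F(\nu)\le v_N$. Lemma 1, applied to maximizers, then gives $f\in\mathcal C(F)$ with $V_F(\nu)\le\int f\,d\nu$.

Adding an affine function to the data changes neither the objective nor (4), so we may drop the constraints $u_0=0$ and $g_0=0$. Linear programming duality gives $s_{ij},m_{ij}\ge0$ such that $\sum s_{ij}D^N(x_i,x_j)=v_N$ and the objective is identically $\sum(s_{ij}-m_{ij})\Delta_{ij}$. Comparing coefficients,

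$$\nu-\delta_0=\sum_{i,j}(s_{ij}-m_{ij})(\delta_{x_j}-\delta_{x_i}),\qquad \sum_js_{ij}(x_j-x_i)=\sum_jm_{ij}(x_j-x_i)=:b_i. \tag{5}$$

For small $\eta>0$, put $y_i=x_i-\eta b_i\in\mathcal X$. For each $i$, list two moves:

- a split sending masses $s_{ij}$ from $x_i$ to the $x_j$, and mass $1/\eta$ to $y_i$;
- a merge at $x_i$ collecting masses $m_{ij}$ from the $x_j$, and mass $1/\eta$ from $y_i$.

By (5), both have barycenter $x_i$, and the net effect of the list is $\nu-\delta_0$. Its cost is at most $v_N+\sum_iD_F(x_i,y_i)/\eta$, which tends to $v_N$ as $\eta\to0$.

The list may call for mass that is not present. We repair this with a reusable reserve, an idea borrowed from Mochon's point games [7]. Choose a position $\sigma$ that charges every point in the list, which is possible because $0$ is interior to $\mathcal X$. Split mass $\theta\in(0,1)$ from $0$ into $\theta\sigma$. Then run the list $T$ times, with all masses multiplied by $(1-\theta)/T$. After $k$ runs the position is

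$$\theta\sigma+(1-\theta)\big[(1-k/T)\delta_0+(k/T)\nu\big].$$

For large $T$, the reserve $\theta\sigma$ covers all withdrawals within a run. Finally, merge the reserve back to $0$ and split it into $\theta\nu$. The two extra splits cost $O(\theta)$. Letting $\theta\to0$ and then $\eta\to0$ proves $V_F(\nu)\le v_N$.

The last assertion follows because convex parts are nonnegative and every point is charged by some position. □

## 2.1 Discussion of Losses and Circulation

If $F$ is a gradient, the loss is path independent and no play beats a direct split. For other maps, detours can be cheaper. We now show that a slight twist along one closed curve already forces all convex parts to vanish inside it.

Let $n\ge2$, and let $K\subset\mathcal X$ be a compact convex set with smooth boundary and with $0$ in its interior. Let $\Pi$ be a two-dimensional subspace. Let $R$ be the linear map that rotates $\Pi$ by a right angle and vanishes on $\Pi^\perp$. Put

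$$d(x)=x+\kappa Rx,$$

where $\kappa>0$ is so small that $d(x)$ has positive inner product with the outer normal at every $x\in\partial K$.

**Lemma 2.** *Let $F\in\mathcal M$. Suppose that for some $\tau>0$ and all $x\in\Pi\cap\partial K$, we have $x+\tau d(x)\in\mathcal X$ and*

$$\langle F(x+\tau d(x))-F(x),\,d(x)\rangle=0. \tag{6}$$

*Then every $f\in\mathcal C(F)$ vanishes on $\Pi\cap K$.*

*Proof.* Let $\ell_x$ be the tangent affine function of $f$ at $x$. If $D_{\nabla f}(x,y)=0$, then $\ell_x$ supports $f$ at every point of $[x,y]$, so it is the tangent function along the whole segment. By (2), (3) and (6), this applies to each segment $[x,x+\tau d(x)]$ in the statement.

Consider the slack back to the reference point, $q(x)=D_{\nabla f}(x,0)=-\ell_x(0)$. For $s>1$, direct expansion gives

$$q(sy)-q(y)=D_{\nabla f}(sy,y)+\langle\nabla f(sy)-\nabla f(y),y\rangle\ge0. \tag{7}$$

Both terms are nonnegative, so equality forces $\ell_{sy}=\ell_y$.

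Identify $\Pi$ with $\mathbb C$, and let $\gamma(\theta)$ be the point of $\Pi\cap\partial K$ with argument $\theta$. For $0<t\le\tau$, the point

$$y=\gamma(\theta)+t\,d(\gamma(\theta))=(1+t+i\kappa t)\gamma(\theta)$$

lies outside $K$. It is on the ray through $\gamma(\theta+\alpha_t)$, where $\alpha_t=\arg(1+t+i\kappa t)$. Therefore

$$q(\gamma(\theta))=q(y)\ge q(\gamma(\theta+\alpha_t)).$$

The two ends are continuous in $\theta$ and have the same integral over a period, so they are equal. Thus $\ell_{\gamma(\theta)}=\ell_y=\ell_{\gamma(\theta+\alpha_t)}$. The angles $\alpha_t$ fill $(0,\alpha_\tau]$, so $f$ has a single tangent function $\ell$ along the curve. By convexity, $f=\ell$ on the convex hull $\Pi\cap K$. This set contains $0$, so $\ell=\ell_0=0$. □

This is a circulation argument. For smooth $f$, the change of $q$ around the curve is $\oint\langle x,d\nabla f\rangle=-\oint\langle\nabla f,dx\rangle=0$, whereas the circulation of $F$ need not vanish. The example in [3] is also constant along a twisted family of half-lines, and an ordering like (7) underlies Edelsbrunner's acyclicity theorem [4]. For our purpose, what matters is that $\tau$ and $\kappa$ may be arbitrarily small, so a small perturbation can impose (6).

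**Lemma 3.** *Let $F\in\mathcal M$ be $C^\infty$ with $E_F\succ0$ on $\partial K$. Let $U\subset\mathcal X$ be an open neighborhood of $\partial K$ and let $\varepsilon>0$. There is a $C^\infty$ map $\tilde F\in\mathcal M$ that equals $F$ outside a compact subset of $U$, satisfies $\|\tilde F-F\|\le\varepsilon$, and satisfies (6) along segments contained in $U$.*

*Suppose further that $F$ is the identity, $K$ is a ball about $0$ of radius at least $1$, and $\kappa$ is small enough in terms of $\varepsilon$. Then $\tilde F'$ can be kept everywhere within $\varepsilon$ of a symmetric matrix with spectrum in $[0,1]$.*

The proof is in Section 6.1.

**Theorem 2.** *Let $n\ge2$. For every $F\in\mathcal M$ and $\varepsilon>0$, there is a $C^\infty$ acyclic map $S$ with $\sup_{\mathcal X}\|S-F\|\le\varepsilon$. If $F$ is $C^\infty$ with $E_F\succ0$, then $S$ can be chosen to equal $F$ on any given compact set and outside a set of measure at most $\varepsilon$. The acyclic maps form a dense $G_\delta$ subset of $\mathcal M$.*

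*Proof.* By Section 6.2, we may assume that $F$ is $C^\infty$ with $E_F\succ0$. Exhaust $\mathcal X$ by smooth compact convex sets $K_k\subset\operatorname{int}K_{k+1}$, with $0,x_k\in\operatorname{int}K_k$ and with the given compact set in $\operatorname{int}K_1$. Choose a two-dimensional subspace $\Pi_k$ containing $x_k$.

The boundaries $\partial K_k$ have a locally finite family of disjoint neighborhoods, of total measure at most $\varepsilon$, that avoid the given compact set. Apply Lemma 3 in each neighborhood. The resulting map $S$ is smooth with $E_S\succeq0$. By Lemma 2, every $f\in\mathcal C(S)$ vanishes at every $x_k$, so $S$ is acyclic.

Finally, choose positions $\nu_k$ charging $x_k$. By Theorem 1, the set of acyclic maps is

$$\bigcap_{k,l\ge1}\{F:V_F(\nu_k)<1/l\}.$$

The cost of a fixed play is continuous in $F$, so each set in the intersection is open. □

**Corollary 1.** *Let $n\ge2$.*

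*(i) The acyclic maps are not a countable union of closed subsets of $\mathcal M$.*

*(ii) For every $\varepsilon>0$, there is a $C^\infty$ acyclic map $S$ on $\mathbb R^n$ that is $(1+\varepsilon)$-Lipschitz, has $\|S'-S'^{\top}\|\le2\varepsilon$, and equals the identity outside a set of measure at most $\varepsilon$.*

*Proof.* For (i), the maps $F+\varepsilon\,\mathrm{Id}$ are not acyclic, so the non-acyclic maps are dense. If they formed a $G_\delta$ set, $\mathcal M$ would contain two disjoint dense $G_\delta$ sets, contrary to Baire's theorem. For (ii), use balls in the proof of Theorem 2, together with the second part of Lemma 3. □

By (i), the form of Theorem 1, with one finite certificate for each target and tolerance, cannot be replaced by a single certificate drawn from a countable list of closed conditions. By (ii), the Lipschitz constant of an acyclic part, which enters the rate in [6], is not bounded by any multiple of its curl.

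# 3 Derivation of a Decomposition Algorithm

Let $L(x)=D_F(0,x)$, the straight-line loss from the reference point with its linear term removed. By (3), every convex part satisfies $0\le f\le L$. We look for the convex part closest to $L$. Each step is a convex regression, as in [10], with the additional upper constraints in (4).

**Algorithm 2** Least-Squares Asplund Decomposition

> input: a map $F\in\mathcal M$ and the dense sequence $(x_i)$
> **for** $N=1,2,\dots$ **do**
> set $w_N=2^{-N}\big(1+\langle F(x_N)-F(0),x_N\rangle\big)^{-2}$
> choose $z\in Q_N$ minimizing $\Phi_N(z)=\sum_{i=1}^Nw_i\big(D^N(0,x_i)-u_i\big)^2$
> output $f_N=f_z$ and $S_N=F-G_N$, where $G_N$ is any selection of $\partial f_N$
> **end for**

Each step uses finitely many values of $F$ and solves a convex quadratic program. A minimizer exists because the projection of $Q_N$ to the $u$ variables is a nonempty bounded polyhedron.

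**Theorem 3.** *For every $F\in\mathcal M$, the functions $f_N$ converge locally uniformly to an Asplund potential $f^*$. The maps $S_N$ converge locally uniformly to the acyclic map $F-\nabla f^*$.*

*Proof.* For $f\in\mathcal C(F)$, put $\Phi(f)=\sum_{i\ge1}w_i(L(x_i)-f(x_i))^2$. The $i$th terms of $\Phi$ and $\Phi_N$ are at most $2^{-i}$.

By Lemma 1, every subsequence of $(f_N)$ has a further subsequence converging to some $f^*\in\mathcal C(F)$. The data of any $f\in\mathcal C(F)$ are feasible at every step. Comparing objectives and using dominated convergence gives $\Phi(f^*)\le\Phi(f)$. Since the $x_i$ are dense, $\Phi$ is strictly convex on $\mathcal C(F)$. So $f^*$ is its unique minimizer, and the whole sequence converges. Fact (B) and the continuity of $\nabla f^*$ give the convergence of $S_N$.

Suppose $h\in\mathcal C(F-\nabla f^*)$ is nonzero. Then $f^*+h\in\mathcal C(F)$, so $f^*\le f^*+h\le L$. Also $h(x_i)>0$ for some $i$. Hence $\Phi(f^*+h)<\Phi(f^*)$, a contradiction. □

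## 3.1 Nonexistence of a Stopping Rule

Theorem 3 gives no error bound. No method based on local queries can give one, even for smooth maps that differ from the identity only in a fixed annulus.

**Theorem 4.** *Let $n\ge2$ and $\|p\|=1$. Let $\mathcal F$ be the class of $C^\infty$, $2$-Lipschitz monotone maps on $\mathbb R^n$ that equal the identity outside $\{1<\|x\|<2\}$. Consider a randomized algorithm that queries values and derivatives of $F$ and stops almost surely after finitely many queries. For some $F\in\mathcal F$, with probability greater than $1/3$, its output differs by at least $1/4$ from $f(p)$ for every Asplund potential $f$ of $F$.*

*Proof.* For any $f\in\mathcal C(\mathrm{Id})$, the remainder is the gradient of the convex function $\|x\|^2/2-f$. So the only Asplund potential of the identity is $\|x\|^2/2$. If the identity does not prove the claim, the output on it exceeds $1/4$ with probability at least $2/3$.

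In that run, only countably many radii are queried with positive probability. Choose any other radius $r\in(1,2)$. A sufficiently thin neighborhood $U$ of the sphere of radius $r$ contains no query with probability at least $3/4$. Apply the second part of Lemma 3 in $U$, with $p\in\Pi$, to obtain $\tilde F\in\mathcal F$.

By Lemma 2, every convex part of $\tilde F$ vanishes at $p$. The two runs agree unless $U$ is queried. Hence the output on $\tilde F$ exceeds $1/4$ with probability at least $2/3-1/4>1/3$. □

## 3.2 Uniqueness of the Decomposition

We use a logarithmic cutoff, a standard tool for local flexibility (see [2]). Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $\rho>0$ and $0<\delta\le1$, put

$$\chi(s)=\psi\big(\delta\log(|s|/\rho)\big),\qquad\chi(0)=1. \tag{8}$$

Then $\chi=1$ near $0$ and $\chi=0$ for $|s|\ge\rho$. Also $|s\chi'|+|s^2\chi''|=O(\delta)$, uniformly in $\rho$.

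**Theorem 5.** *Let $F$ be $C^1$ with $E_F\succeq\mu I$ for some $\mu>0$. Then $F$ has exactly one Asplund potential if and only if $F'-F'^{\top}$ is constant.*

*Proof.* If $F'-F'^{\top}$ is constant, then $F(x)=\nabla g(x)+Ax+F(0)$ with $A$ skew and $g\in\mathcal C(F)$. This is the decomposable case of [3]. For every $f\in\mathcal C(F)$, the function $g-f$ is a convex part of $F-\nabla f$. So an Asplund potential must equal $g$, and one exists by Theorem 3.

Conversely, suppose $f^*$ is the only Asplund potential, and put $S=F-\nabla f^*$. For $f\in\mathcal C(F)$, Theorem 3 gives an Asplund potential $h$ of $F-\nabla f$. Then $f+h=f^*$, so $f^*-f$ is convex.

Fix $p\in\mathcal X$ and $\theta\in(0,1)$. Put $H_0=\mu I/2$ and $H_1=(1-\theta)E_F(p)$. The segment between these matrices is a compact subset of the open set of symmetric matrices $\{H:0\prec H\prec E_F(p)\}$. Define

$$f(x)=\frac\mu4\|x\|^2+\frac12\chi(\|x-p\|)\,\langle(H_1-H_0)(x-p),x-p\rangle .$$

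Its Hessian is $H_0+\chi(H_1-H_0)+O(\delta)$ within distance $\rho$ of $p$, and $H_0$ elsewhere. For small $\rho$ and $\delta$, continuity of $E_F$ gives $0\preceq\nabla^2f\preceq E_F$ everywhere. After subtracting an affine function, $f\in\mathcal C(F)$ and $\nabla^2f(p)=H_1$.

Since $F-\nabla f=S+\nabla(f^*-f)$ and $f^*-f$ is convex,

$$0\le\langle S(p+v)-S(p),v\rangle\le\theta\langle E_F(p)v,v\rangle+o(\|v\|^2).$$

As $\theta$ and $p$ are arbitrary, each function $s\mapsto\langle S(p+sv),v\rangle$ has derivative zero everywhere. Hence $\langle S(y)-S(x),y-x\rangle=0$ for all $x,y$.

The map $S_0=S-S(0)$ therefore satisfies $\langle S_0(x),y\rangle=-\langle S_0(y),x\rangle$. Letting $y$ run over a basis contained in $\mathcal X$ shows that $S_0$ is linear and skew. So $\nabla f^*=F-S$ is $C^1$ with symmetric Jacobian, and $F'-F'^{\top}$ is constant. □

# 4 Demonstration

We now give an explicit class of the kind sought in [6]. Identify $\mathbb R^2$ with $\mathbb C$ and write $r=|z|$. A continuous monotone map that commutes with rotations has the form

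$$F(z)=\big(A(r)/r+i\,b(r)\big)z,\qquad A(0)=0.$$

Assume that $A$ and $b$ are $C^1$ on $(0,\infty)$, with $A'>0$. Define

$$m=\tfrac12r^3(b')^2,\qquad M(r)=\int_0^rm,\qquad h=A-\frac{m}{2A'},\qquad \underline h(r)=\inf_{s\ge r}h(s),\qquad\underline h(0)=0.$$

In the polar frame,

$$E_F=\begin{pmatrix}A'&rb'/2\\ rb'/2&A/r\end{pmatrix},\qquad \det E_F=\frac{2AA'-m}{2r}. \tag{9}$$

Monotonicity therefore gives $0\le h\le A$ and $M\le A^2$.

**Theorem 6.** *Define $B\ge0$ by*

$$B(r)^2=M(r)+\max_{0\le s\le r}\big[(A(s)-\underline h(s))^2-M(s)\big].$$

*Then $f(z)=\int_0^{|z|}(A-B)$ is an Asplund potential of $F$. Moreover, $F$ is acyclic if and only if $\underline h\equiv0$.*

The proof is in Section 6.3. For example, take $F(z)=(1+ic)|z|^2z$, which is monotone exactly when $c^2\le3$. Here $M=c^2r^6/3$ and $\underline h=(1-c^2/3)r^3$. So the cubic polynomial map $(1+i\sqrt3)|z|^2z$ is acyclic. For $c=1$, the theorem gives the potential $(1-1/\sqrt3)|z|^4/4$.

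# 5 Conclusion & Future Work

The straight-line loss bounds every convex part of a monotone map. Dualizing this bound characterizes acyclicity, and fitting the loss by least squares produces an Asplund decomposition. A slight twist along a closed curve eliminates all convex parts inside it. As a result, acyclic maps are generic, and the decomposition can be found in the limit but not to a guaranteed accuracy.

We have treated single-valued maps in finite dimensions. Theorem 5 leaves the uniqueness question open for maps that are not both $C^1$ and strongly monotone. It would also be useful to know whether Theorem 2 holds within the class of saddle operators.

# 6 Appendix

## 6.1 Proof of Lemma 3

Put $\Sigma=\partial K$. Since $d$ is transverse to $\Sigma$, the map $(x,t)\mapsto x+td(x)$ is a diffeomorphism from $\Sigma\times[-\rho_0,\rho_0]$ onto a compact shell in $U$, for small $\rho_0$. We regard $t$ as a smooth function on this shell.

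*Step 1: a map satisfying (6).* For $x\in\Sigma$, define $w(x)$ by

$$\langle w,d\rangle=0,\qquad\langle w,\xi\rangle=-\langle F'(x)\xi,d\rangle\quad\text{for }\xi\in T_x\Sigma .$$

By transversality, $w$ is well defined and smooth. Put $G(x+td(x))=F(x)+tw(x)$. This map satisfies (6), and differentiation gives

$$G'd=w,\qquad G'(\xi+t\,\partial_\xi d)=F'(x)\xi+t\,\partial_\xi w .$$

Hence $\langle E_Gd,d\rangle=0$ and

$$2\langle E_Gd,\ \xi+t\,\partial_\xi d\rangle=\langle w,\xi\rangle+\langle F'(x)\xi,d\rangle+t\,\partial_\xi\langle w,d\rangle=0 .$$

So $E_G\,d(x)=0$ at every point $x+td(x)$ of the shell.

On $\Sigma$, the quadratic forms $E_G$ and $E_F$ agree on $T_x\Sigma=(\nabla t)^\perp$. Shrink $\rho_0$ so that throughout the shell $E_F\succ0$ and $E_G$ is positive definite on $(\nabla t)^\perp$. Then $E_G\succeq0$, with kernel spanned by $d$. Since $\langle\nabla t,d\rangle=1$, compactness gives $c,C>0$ with

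$$E_G+\nabla t\nabla t^{\top}\succeq2cI,\qquad E_F\succeq cI,\qquad\|\nabla t\|,\|\nabla^2t\|\le C,\qquad\|G-F\|\le C|t| .$$

Choose $\rho<\rho_0$ with $C\rho\le c$ and $2C\rho\le\varepsilon$. Choose the cutoff (8) with $2C^2|t\chi'(t)|\le c$. Then choose $\tau>0$ such that $\chi=1$ on $[-2\tau,2\tau]$.

*Step 2: restoring strict positivity.* Let $\beta$ be smooth, odd, zero on $[-\tau,\tau]$ and convex on $[0,\infty)$, with $\beta'=1$ for $|t|\ge2\tau$. Then $0\le\beta'\le1$ and $|\beta(t)|\le|t|\beta'(t)$. Put $H=G+\beta(t)\nabla t$. For $|t|\le\rho$,

$$E_H=E_G+\beta'\nabla t\nabla t^{\top}+\beta\nabla^2t\succeq\beta'(2c-C|t|)I\succeq c\beta'I,\qquad\|H-F\|\le2C|t| .$$

*Step 3: gluing.* Put $\tilde F=F+\chi(t)(H-F)$ in the shell and $\tilde F=F$ elsewhere. Then

$$\tilde F'=(1-\chi)F'+\chi H'+\chi'(t)(H-F)\nabla t^{\top}. \tag{10}$$

For $|t|\le2\tau$, we have $E_{\tilde F}=E_H\succeq0$. For $2\tau\le|t|\le\rho$, the first two terms together have symmetric part at least $cI$, and the last has norm at most $2C^2|t\chi'|\le c$. So $\tilde F$ is monotone. It is within $\varepsilon$ of $F$, and it equals $G$ for $|t|\le\tau$. This proves the first part.

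*Step 4: the identity.* Let $F=\mathrm{Id}$, let $\Sigma$ be the sphere of radius $r\ge1$, and put $u=x/r$. On $\Sigma$,

$$\nabla t=u/r,\qquad w=-\kappa Rx+\kappa^2\|Ru\|^2x,\qquad G'=I+(w-d)\nabla t^{\top}=I-uu^{\top}+O(\kappa),$$

with an absolute implied constant for $\kappa\le1$. By (10), for $|t|\le\rho$,

$$\tilde F'=I-\chi\,(1-\beta'/r^2)\,uu^{\top}+O(\kappa)+o(1),$$

where $o(1)\to0$ uniformly as $\rho,\delta\to0$. The main term is symmetric with spectrum in $[0,1]$. Choose $\kappa$ small, and then $\rho$ and $\delta$. □

## 6.2 Smoothing

We show that every $F\in\mathcal M$ is a uniform limit of $C^\infty$ maps with positive definite symmetric Jacobian. The map $T(x)=x/\sqrt{1+\|x\|^2}$ has $\|T\|<1$ and $T'\succeq\lambda I$, where $\lambda(x)=(1+\|x\|^2)^{-3/2}$.

Take a locally finite smooth partition of unity $(\phi_k)_{k\ge1}$ with compact supports in $\mathcal X$. Near $\operatorname{supp}\phi_k$, let $F_k$ be a mollification of $F$ so fine that

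$$\|F_k-F\|\,(1+\|\nabla\phi_k\|)\le2^{-k-1}\varepsilon\lambda\quad\text{on }\operatorname{supp}\phi_k .$$

Mollification preserves monotonicity, so $E_{F_k}\succeq0$. The smooth map $\hat F=\varepsilon T+\sum_k\phi_kF_k$ is within $2\varepsilon$ of $F$. Since $\sum_k\nabla\phi_k=0$,

$$\hat F'=\varepsilon T'+\sum_k\phi_kF_k'+\sum_k(F_k-F)\nabla\phi_k^{\top}.$$

Hence $E_{\hat F}\succeq\frac12\varepsilon\lambda I\succ0$. □

## 6.3 Proof of Theorem 6

Call $P$ *admissible* if it is continuous and nondecreasing, $0\le P\le A$, and $(A-P)^2-M$ is nondecreasing. A radial function $\int_0^{|z|}P$, with $P$ continuous, belongs to $\mathcal C(F)$ exactly when $P$ is admissible. Indeed, either condition makes $P$ and $A-P$ nonnegative and nondecreasing, hence locally Lipschitz on $(0,\infty)$. The equivalence then follows from (9) with $A-P$ in place of $A$. Segments through the origin are handled by continuity.

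*Every admissible $P$ satisfies $P\le A-B$.* Almost everywhere,

$$m\le2(A-P)(A'-P')\le2(A-P)A'.$$

So $P\le h$, and since $P$ is nondecreasing, $P\le\underline h$. For $s\le r$, it follows that

$$(A-P)(r)^2-M(r)\ge(A-P)(s)^2-M(s)\ge(A-\underline h)(s)^2-M(s).$$

Thus $A-P\ge B$. Taking $P=0$ also gives $B\le A$.

*The function $A-B$ is admissible.* By definition, $B$ is continuous, $B^2-M$ is nondecreasing, and $B\ge A-\underline h$. It remains to show that $A-B$ is nondecreasing.

Let $r_1<r_2$, and let $s$ attain the maximum defining $B(r_2)$. The same $s$ attains the maximum for every $r\in[s,r_2]$. In the interior of that interval,

$$(B^2)'=m=2A'(A-h)\le2A'B .$$

So $B'\le A'$ wherever $B>0$. Since $B$ is continuous and nondecreasing, $A-B$ is nondecreasing on $[s,r_2]$. This suffices if $s\le r_1$. Otherwise,

$$(A-B)(r_2)\ge(A-B)(s)=\underline h(s)\ge\underline h(r_1)\ge(A-B)(r_1).$$

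*The remainder is acyclic.* Suppose $F-\nabla f$ has a nonzero convex part. Its average over rotations is a radial convex part, and is nonzero because convex parts are nonnegative. Adding the radial derivative of this average to $A-B$ gives an admissible function that exceeds $A-B$ somewhere. This is a contradiction.

*The criterion.* If $\underline h\equiv0$, then $B=A$, so $f=0$ and $F$ is acyclic. Suppose instead that $\underline h(r_0)>0$, and take $r>r_0$. The function $A^2-M$ has derivative $2A'h$, so it is nondecreasing, and strictly increasing beyond $r_0$. Hence for every $s\le r$,

$$(A-\underline h)(s)^2-M(s)\le A(s)^2-M(s)\le A(r)^2-M(r).$$

The first inequality is strict if $s\ge r_0$, and the second is strict if $s<r_0$. So $B(r)<A(r)$, and $f\ne0$. □
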